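# The Number of Generators of the Integer Solutions to a Two-Sided Max-Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract** If each equation of a two-sided max-linear system in $n$ variables has exactly one pair of coefficients, on opposite sides, with the same fractional part, then its integer solutions are generated by at most $n$ vectors. We ask how many generators are needed when $m$ of the equations may have up to $k\ge2$ such pairs. Up to a factor exponential in $\min(m,n)$, the worst case is $n\min\{k,n^2/m^2\}^m$ for $m\le n$ and $(m/n)^{\lfloor (n-1)/2\rfloor}$ for $m\ge n$. We also show that the tropical upper bound theorem fails for the integer solutions of $t$ inequalities with real coefficients, but holds up to a factor exponential in $\min(t,n)$.

**Keywords** Max-linear system · Integer vector · Extremal · Upper bound theorem

**Mathematics Subject Classification** 15A80 · 52B05

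## 1 Introduction

In max-algebra, sums are replaced by maxima and products by sums. A two-sided system (TSS) $Ax=Bx$ describes processors that must be synchronized, and its integer solutions are the schedules with discrete starting times [1,2].

Butkovič and MacCaig [1,3] observed that, for real $A$ and $B$, an integer vector can balance an equation only through two coefficients with equal fractional parts. Their Property OneFP requires exactly one such pair in each row. The integer solutions are then described by a single Kleene star, from which optimal solutions are read off in strongly polynomial time [1]. We ask how large this description must become when further fractional parts coincide. To our knowledge, this question has not been considered.

The real solutions of a TSS are finitely generated [4], and the smallest generating set consists of the extremals [5,6]. Allamigeon, Gaubert and Katz [7] proved that $t$ inequalities in $n$ variables give at most $U(t+n,n-1)$ real extremals, where $U$ is McMullen's bound [8]. This is the closest earlier result. Systems whose real solutions are closed under minimum are studied in [9], and the complexity of counting integer solutions in [10]. Deciding solvability is equivalent to solving a mean payoff game [11], for which strongly polynomial bounds are given in the recent preprint [12]. Such algorithms do not bound the size of a generating set.

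In conventional algebra, the number of vertices of an integer hull cannot be bounded by the numbers of variables and constraints alone [13]. In max-algebra it can. Rounding turns one real inequality into at most $n$ integer ones, and [7] then gives the bound $U(tn+n,n-1)$. For $t\ge n$, however, this exceeds the real bound by a factor $n^{\Omega(n)}$.

We prove that a factor $152^{\min(t,n)}$ suffices (Corollary 4.1), and that the real bound itself fails for $t=2$ (Subsect. 4.5). We then answer the question on fractional parts for all $m,n,k$, up to a factor exponential in $\min(m,n)$ (Theorem 4.2). Equations with one pair never increase the worst case, however many there are. A fixed number $m$ of unrestricted equations may need $\Theta(n^{2m+1})$ integer generators, although $\mathcal O(n^{m+1})$ real generators always suffice. For $m\ge n$, two pairs per row already give the worst case, up to a factor exponential in $n$.

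## 2 Defining the Problem

Let $\varepsilon=-\infty$, $\overline{\mathbb R}=\mathbb R\cup\{\varepsilon\}$, $\overline{\mathbb Z}=\mathbb Z\cup\{\varepsilon\}$ and $N=\{1,\dots,n\}$. We write $\oplus$ for the componentwise maximum. Matrix products are max-algebraic, so that $(Ax)_r=\max_j(a_{rj}+x_j)$. Scalar arithmetic is conventional, with $\lfloor\varepsilon\rfloor=\lceil\varepsilon\rceil=\varepsilon$. Throughout,
$$\delta:=\lfloor (n-1)/2\rfloor .$$

We consider finite systems $Ax=Bx$ and $Ax\le Bx$ with entries in $\overline{\mathbb R}$. An *integer solution* is a solution in $\overline{\mathbb Z}^n$. Unlike in [1], components equal to $\varepsilon$ are allowed, since they may be needed for a finite generating set. The *support* of a vector is the set of indices of its finite components. A *shift* of a vector is obtained by adding one integer to all its components.

The set $K$ of integer solutions is closed under $\oplus$ and shifts. A subset *generates* $K$ if every element of $K$ is a maximum of finitely many shifts of its members. A vector $x\in K$ with nonempty support is an *extremal* if $x=y\oplus z$ with $y,z\in K$ implies $x\in\{y,z\}$. Extremals are always counted up to shifts, and $g(K)$ denotes their number. By Lemma 3.1 below, $g(K)$ is the least size of a generating set.

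**Definition 2.1** A *pair* of row $r$ of $Ax=Bx$ is an element $(j,l)\in N\times N$ such that $a_{rj}$ and $b_{rl}$ are finite and $a_{rj}-b_{rl}\in\mathbb Z$. A row is *generic* if it has at most one pair, and *exceptional* otherwise.

**Definition 2.2** $G(m,n,k)$ is the supremum of $g(K)$ over all systems $Ax=Bx$ in $n$ variables with any number of generic rows and at most $m$ exceptional rows, each having at most $k$ pairs.

Systems with Property OneFP have $m=0$, while $k=n^2$ places no restriction on the exceptional rows. Our problem is to estimate $G(m,n,k)$.

The upper bounds also apply to scheduling. Each componentwise minimal integer solution $x$ of $Ax\oplus c=Bx\oplus d$ gives an extremal $(x^T,0)^T$ of $(A|c)z=(B|d)z$. So the bounds limit the number of Pareto optimal starting-time vectors for the multiprocessor system of [1].

## 3 Preliminary Results

We say that $x\in K$ has *type* $i$ if $x_i$ is finite and $x$ is a minimal element of $\{y\in K:y_i=x_i\}$. The following is the integer form of a result in [5], see also [6].

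**Lemma 3.1** *A vector of $K$ is an extremal if and only if it has some type. The extremals generate $K$, and every generating set contains a shift of each extremal.*

*Proof* Suppose $x$ has type $i$ and $x=y\oplus z$. One of $y,z$ agrees with $x$ in component $i$, and so equals $x$. Conversely, suppose $x$ has no type. For each $i$ in its support there is $y^i\in K$ with $y^i\le x$, $y^i\ne x$ and $y^i_i=x_i$. Then $x=\bigoplus_i y^i$ is not an extremal.

Let $x\in K$ with $x_i$ finite. The map $y\mapsto(2^{y_j})_j$ sends $\{y\in K:y\le x,\ y_i=x_i\}$ onto a compact set. A minimizer of $\sum_j2^{y_j}$ on this set has type $i$, and $x$ is the maximum of these minimizers over its support. The last assertion follows from the definition. □

**Theorem 3.1** [7] *The real solutions of $t$ max-linear inequalities in $n$ variables have at most $U(t+n,n-1)$ extremals up to real shifts, where*
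$$U(p,d)=\binom{p-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{p-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}.$$

The first summand gives
$$U(t+n,n-1)\ge\binom{t+1+\delta}{\delta}.\tag{3.1}$$

We need two known facts about arrangements of tropical hyperplanes.

**Lemma 3.2** [14,15] *Let $C\in\overline{\mathbb R}^{s\times n}$ have a finite entry in every row. For $x\in\mathbb R^n$, let $M_r(x)=\{j:c_{rj}+x_j=(Cx)_r\}$. As $x$ ranges over $\mathbb R^n$,*

*(a) the vector $(\min M_r(x))_r$ takes at most $\binom{s+n-1}{s}$ values;*

*(b) the tuple $(M_r(x))_r$ takes at most $4^{s+n}$ values.*

*Proof* (a) Let distinct vectors $h,h'$ arise from $x,x'$. After subtracting $j\eta$ from each $j$th component, with $\eta>0$ small, we may assume that all maximizers are unique. Then
$$\sum_r(c_{r,h(r)}+x_{h(r)})>\sum_r(c_{r,h'(r)}+x_{h'(r)}).$$
If $h$ and $h'$ had the same multiset of values, we would get $\sum_rc_{r,h(r)}>\sum_rc_{r,h'(r)}$, and $x'$ would give the opposite inequality. So $h$ is determined by a multiset of $s$ elements of $N$.

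(b) Assume $s\ge1$. Choose one $x$ for each tuple, and replace the $\varepsilon$ entries by reals so small that none of these tuples changes. Each set $\{(r,j):j\in M_r(x)\}$ is the vertex set of a face of the regular subdivision of the product of simplices $\Delta_{s-1}\times\Delta_{n-1}$ induced by $C$ [14]. A refining triangulation has at least as many faces. It has $\binom{s+n-2}{s-1}$ maximal simplices, each with $s+n-1$ vertices, and hence at most $4^{s+n}$ faces. □

The next lemma is Seidel's argument for the asymptotic upper bound theorem, stated for polytopes that may be degenerate.

**Lemma 3.3** [16] *Let $P$ be a polytope in a $d$-dimensional affine space over an ordered field, defined by a finite list of inequalities. Its vertices can be given distinct labels, each consisting of a sign and at most $\lfloor d/2\rfloor$ inequalities that are tight at the vertex.*

*Proof* Assume $P\neq\emptyset$ and $d\ge1$. Relax the $i$th inequality by $\eta^i$. For small $\eta>0$, we obtain a simple $d$-polytope $P'$ with exactly $d$ tight inequalities at each vertex, and every feasible basis of $P'$ is feasible for $P$.

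Given a vertex $v$ of $P$, take an objective uniquely minimized at $v$, and a vertex $v'$ minimizing it over $P'$. The basis of $v'$ is optimal for $P$, so it determines $v$. Thus $v\mapsto v'$ is injective, and the inequalities tight at $v'$ are tight at $v$.

Fix a linear function taking distinct values on the vertices of $P'$. At $v'$, it increases along at least $\lceil d/2\rceil$ edges, or it decreases along at least that many. These edges span a face cut out by at most $\lfloor d/2\rfloor$ inequalities, on which $v'$ is the unique minimizer or maximizer, respectively. The label records these inequalities and which case occurs. □

## 4 Counting the Extremals when Property OneFP Fails

### 4.1 Consequences of Closure Under Minimum

**Lemma 4.1** *If $K$ is a union of $w$ sets, each closed under componentwise minimum, then $g(K)\le nw$.*

*Proof* Two vectors of type $i$ with $i$th component $0$ that lie in the same set both equal their minimum. □

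Any set defined by conditions of the form $\alpha+x_j\le\beta+x_l$ or $x_j=\varepsilon$ is closed under minimum.

**Proposition 4.1** *For $k\ge1$, we have $G(m,n,k)\le nk^m$.*

*Proof* Let $x\in K$. If the common value of the two sides of a row is finite, then it is attained by both terms of some pair. If it is $\varepsilon$, then all terms of the row are $\varepsilon$.

Choose one pair in each row that has one. This can be done in at most $k^m$ ways. Require both terms of each chosen pair to dominate all terms of their row, and all terms in rows without pairs to be $\varepsilon$. The resulting sets are closed under minimum, and their union is $K$. □

In particular $G(0,n,k)=n$, with equality for the system $x_1=x_1$. This lets us discard the generic rows.

**Proposition 4.2** *If a TSS has $m$ exceptional rows, then $g(K)\le g(K')$ for the integer solution set $K'$ of some system of $m$ equations in $n$ variables.*

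*Proof* The integer solutions of the generic rows have at most $n$ extremals. They therefore form the set $\{Vy:y\in\overline{\mathbb Z}^n\}$ for some $V\in\overline{\mathbb Z}^{n\times n}$. Write the exceptional rows as $A'x=B'x$, and define $K'$ by $(A'V)y=(B'V)y$. Then $K=VK'$, so the images of the extremals of $K'$ generate $K$. □

An equation amounts to two inequalities. Until the end of Subsect. 4.3, $K$ denotes the set of integer solutions of
$$Ax\le Bx,\qquad A,B\in\overline{\mathbb R}^{t\times n}.\tag{4.1}$$

**Proposition 4.3** *$g(K)\le n\binom{t+n-1}{t}$.*

*Proof* Let $R$ be the set of rows in which $B$ has a finite entry. Given $x\in K$, replace its $\varepsilon$ components by a sufficiently small integer. For $r\in R$, let $h(r)$ be the least maximizer in row $r$ of $B$ at the resulting vector. Then the original $x$ satisfies
$$(Ax)_r\le b_{r,h(r)}+x_{h(r)}\quad(r\in R),\qquad (Ax)_r=\varepsilon\quad(r\notin R).$$
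For fixed $h$, these conditions define a subset of $K$ closed under minimum. Apply Lemmas 3.2(a) and 4.1. □

When $t$ is much larger than $n$, this bound is roughly the square of the true worst case. The next two subsections halve the exponent.

### 4.2 Simple Extremals

Put $C=A\oplus B$, so that $Cx=Bx$ for every solution of (4.1). For a finite $x\in K$, define the set of *nearly active* indices of row $r$ by
$$N_r(x):=\{j:c_{rj}+x_j>(Cx)_r-1\}.$$
This set is empty if the row has no finite entry.

**Definition 4.1** A finite $x\in K$ is *simple* if $|N_r(x)|\le2$ for all $r$.

**Proposition 4.4** *System (4.1) has at most $2^{n+\delta}\sum_{i\le\delta}\binom ti$ simple extremals.*

*Proof* Replace $a_{rj}$ by $\varepsilon$ whenever $a_{rj}\le b_{rj}$. This changes neither $K$ nor $C$. On $\overline{\mathbb Z}^n$, the system is equivalent to the inequalities
$$x_j\le\max_l\big(\lfloor b_{rl}-a_{rj}\rfloor+x_l\big),\tag{4.2}$$
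one for each $(r,j)$ with $a_{rj}$ finite.

We lift (4.2) to an ordered field, a device used in [17]. Order $\mathbb Q(\tau)$ so that $\tau$ exceeds every rational number, and put $\tau^\varepsilon=0$ and $\deg0=\varepsilon$. On nonnegative elements, the degree is isotone and turns sums into maxima and products into sums. Consider the cone of vectors $X\ge0$ satisfying
$$X_j\le\sum_l\tau^{\lfloor b_{rl}-a_{rj}\rfloor}X_l\tag{4.3}$$
for the same $(r,j)$. Let $P$ be its section by $\sum_jX_j=1$.

If $X\in P$, then $\deg X\in K$. Conversely, if $x\in K$, then $(\tau^{x_j})_j$ lies in the cone, so it is a nonnegative combination of vertices of $P$. Taking degrees expresses $x$ as a maximum of shifts of degrees of vertices. Hence every extremal is a shift of $\deg X$ for some vertex $X$. Choose such a vertex for each extremal and label it by Lemma 3.3, with $d=n-1$. Distinct extremals receive distinct labels.

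We count the labels that a simple extremal $x$ can receive. Since $x$ is finite, no inequality $X_j\ge0$ is tight at its vertex. If inequality $(r,j)$ of (4.3) is tight, then taking degrees gives $x_j=\lfloor(Bx)_r-a_{rj}\rfloor$. Thus
$$a_{rj}+x_j>(Bx)_r-1.$$
Let $l$ attain $(Bx)_r$. Since $x$ is a solution, $a_{rl}\le b_{rl}$, so $a_{rl}=\varepsilon$ and $l\ne j$. Simplicity gives $N_r(x)=\{j,l\}$. Therefore $j$ is the unique maximizer in row $r$ of $A$ at $x$.

So the label is determined by a sign, a set of $i\le\delta$ rows of the original system, and the maximizers of $A$ in these rows. By Lemma 3.2(a), the number of such labels is at most
$$2\sum_{i\le\delta}\binom ti\binom{i+n-1}{i}\le2^{n+\delta}\sum_{i\le\delta}\binom ti. \qquad\square$$

### 4.3 Extremals That Are Not Simple

A row with three nearly active indices fixes two differences between variables. Recording this row lowers the dimension by two, which shortens the label above by one row. These two effects balance.

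**Theorem 4.1** *For every system (4.1),*
$$g(K)\le65^n\sum_{u\le\delta}\binom{2t}{u}.$$

*Proof* We first count the finite extremals. Let $x$ be one. Given a set $F$ of rows, join two indices when both belong to $N_r(x)$ for some $r\in F$. Call the connected components of this graph on $N$ *blocks*.

Choose $F$ maximal under inclusion such that the number $n'$ of blocks satisfies $n'\le n-2|F|$. This is possible because the empty set qualifies. Put $s=|F|$. Then
$$s\le\delta,\qquad\lfloor(n'-1)/2\rfloor\le\delta-s.\tag{4.4}$$
Every $N_r(x)$ meets at most two blocks, since otherwise $r$ could be added to $F$.

For $r\in F$, let $h(r)$ be the least maximizer in row $r$ of $C$ at $x$, ignoring rows with no finite entry. The *record* of $x$ consists of $F$, $h$ and the sets $N_r(x)$ for $r\in F$. Put $e_{rj}=\lceil c_{rj}-c_{r,h(r)}\rceil$. Since $x$ is integer,
$$e_{rj}+x_j\le x_{h(r)},\quad\text{with equality if and only if } j\in N_r(x).\tag{4.5}$$
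Thus the $N_r(x)$ are the sets of maximizers for the matrix $(e_{rj})$, which depends only on $F$ and $h$. By the two parts of Lemma 3.2, each $F$ occurs in at most $2^{s+n}4^{s+n}\le8^{n+\delta}$ records.

By (4.5), the record determines the blocks and all differences $x_j-x_l$ within a block. It therefore determines the matrix $W\in\overline{\mathbb Z}^{n\times n'}$, with columns indexed by the blocks $\beta$, given by
$$w_{j\beta}=\begin{cases}x_j-x_{\min\beta}&\text{if }j\in\beta,\\ \varepsilon&\text{otherwise.}\end{cases}$$
We have $x=Wy$, where $y_\beta=x_{\min\beta}$. The vector $y$ is a finite integer solution of
$$(AW)y\le(BW)y.\tag{4.6}$$

Multiplication by $W$ is injective, preserves $\oplus$, and maps integer solutions of (4.6) into $K$. Hence $y$ is an extremal of (4.6). The nearly active indices of row $r$ at $y$ are exactly the blocks meeting $N_r(x)$, so $y$ is simple.

Apply Proposition 4.4 to (4.6) for each record. By (4.4) and Vandermonde's identity, the number of finite extremals is at most
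$$\sum_{s\le\delta}\binom ts8^{n+\delta}\,2^{n+\delta}\sum_{i\le\delta-s}\binom ti=16^{n+\delta}\sum_{u\le\delta}\binom{2t}u\le64^n\sum_{u\le\delta}\binom{2t}u .$$

Finally, an extremal with support $S$ restricts to a finite extremal of the system formed by the columns in $S$. The result follows from $\sum_{S\subseteq N}64^{|S|}=65^n$. □

For $t\ge n\ge3$, the estimate $\sum_{u\le\delta}\binom{2t}u\le(2et/\delta)^\delta$ gives
$$g(K)\le65^n(2et/\delta)^\delta.\tag{4.7}$$

**Corollary 4.1** *Let $t\ge1$ and $n\ge3$. The integer solutions of $t$ max-linear inequalities in $n$ variables, with coefficients in $\overline{\mathbb R}$, have at most $152^{\min(t,n)}\,U(t+n,n-1)$ extremals.*

*Proof* For $t\ge n$, use (4.7). The right-hand side of (3.1) is at least $(t/\delta)^\delta$, and $65\sqrt{2e}<152$.

For $t\le n$, Proposition 4.3 and $n\le2\delta+2$ give
$$g(K)\le(t+1)\binom{t+n}{t+1}\le(t+1)2^{t+1}\binom{t+1+\delta}{t+1}\le8^t\,U(t+n,n-1). \qquad\square$$

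For instance, when $t=n^2$, both Proposition 4.3 and the bound $U(tn+n,n-1)$ are $n^{n+o(n)}$, whereas (4.7) is $n^{n/2+o(n)}$.

### 4.4 Lower Bounds and the Order of $G(m,n,k)$

**Proposition 4.5** *Let $p,q\ge1$ be integers with $pq\le k$ and $w:=n-m(p+q)\ge1$. Then $G(m,n,k)\ge w(pq)^m$.*

*Proof* For $r=1,\dots,m$, take the equation
$$\max(z_1-\tfrac12,\dots,z_w-\tfrac12,\,u_{r1},\dots,u_{rp})=\max(v_{r1},\dots,v_{rq}),$$
which has $pq$ pairs. Choose one $z_i$ and, in every row, one $u$-variable and one $v$-variable. Set the chosen variables to $0$ and all others to $\varepsilon$. This is a solution.

Consider an integer solution below it with $z_i=0$. Every right-hand side is an integer between $-\frac12$ and $0$, so it equals $0$. This forces all the chosen variables to be $0$. We have found $w(pq)^m$ extremals with distinct supports. □

For $q=1$, the real solutions of this system form the graph of a max-linear map, so $n-m$ vectors generate them. Taking $p=2$ and $w=1$ gives a system with fewer than $n$ real extremals and at least $2^{(n-1)/3}$ integer ones.

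The second construction is the product of staircases familiar from counting nondominated points, see [18]. We write it with two pairs per row.

**Proposition 4.6** *If $n\ge3$ and $m\ge\delta$, then $G(m,n,2)\ge(m/\delta)^\delta$.*

*Proof* Let $M=\lfloor m/\delta\rfloor$ and use variables $z,u_1,v_1,\dots,u_\delta,v_\delta$. For $1\le j\le\delta$ and $1\le s\le M$, impose
$$\max(z-\tfrac12,\varphi_{js})=\varphi_{js},\quad\text{where }\varphi_{js}=\max\big(u_j-s,\ v_j-(M+1-s)+\tfrac14\big).$$
These are at most $m$ rows, each with two pairs. For integer vectors with $z=0$, row $(j,s)$ says that $u_j\ge s$ or $v_j\ge M+1-s$. The minimal choices for $(u_j,v_j)$ are
$$(\varepsilon,M),\ (1,M-1),\ \dots,\ (M-1,1),\ (M,\varepsilon).$$
They can be made independently for different $j$. Setting any unused variable to $\varepsilon$, we obtain $(M+1)^\delta$ extremals. □

*Remark 4.1* Neither lower bound depends on the use of $\varepsilon$. For a large integer $H$, add the generic rows $\max(x_l-H-\frac12,x_j)=x_j$ for all $j\ne l$. In each vector constructed above, replace $\varepsilon$ by its largest component minus $H$. The same arguments show that these vectors are distinct extremals. The $\varepsilon$ coefficients can then be replaced by sufficiently small reals with new fractional parts, without changing the integer solutions.

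We can now state the main result.

**Theorem 4.2** *Let $m\ge1$, $n\ge3$ and $k\ge2$.*

*(i) If $m\le n$ and $\kappa=\min\{k,n^2/m^2\}$, then*
$$\frac n2\Big(\frac{\kappa}{64}\Big)^m\le G(m,n,k)\le n(17\kappa)^m.$$

*(ii) If $m\ge n$, then*
$$\Big(\frac m\delta\Big)^\delta\le G(m,n,k)\le215^n\Big(\frac m\delta\Big)^\delta.$$

*(iii) If $n>m(k+1)$, then $\big(n-m(k+1)\big)k^m\le G(m,n,k)\le nk^m$.*

*Proof* (i) Propositions 4.2 and 4.3 give
$$G(m,n,k)\le n\binom{2m+n-1}{2m}\le n\Big(\frac{3en}{2m}\Big)^{2m}\le n\Big(\frac{17n^2}{m^2}\Big)^m.$$
Together with Proposition 4.1, this proves the upper bound.

If $n<4m$, then $\kappa<16$, and the lower bound follows from $G(m,n,k)\ge n$. Otherwise, use Proposition 4.5 with $p=q=\min\{\lfloor\sqrt k\rfloor,\lfloor n/(4m)\rfloor\}$. Here $p\ge\sqrt\kappa/8$ and $w\ge n/2$.

(ii) The lower bound is Proposition 4.6. The upper bound follows from Proposition 4.2 and (4.7) with $t=2m$, since $65\sqrt{4e}<215$.

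(iii) Use Proposition 4.1, and Proposition 4.5 with $p=k$ and $q=1$. □

**Corollary 4.2** *Fix $m\ge1$. The largest number of integer extremals of $m$ equations in $n$ variables is $\Theta(n^{2m+1})$. The number of real extremals is always $\mathcal O(n^{m+1})$.*

*Proof* The first statement is Theorem 4.2(i) with $k=n^2$, since the system in Proposition 4.5 has only $m$ rows.

A real extremal $x$ also has some type $i$, with minimality taken among real solutions [5]. Let $S$ be its support, and start with $T=\{i\}$. While $T\ne S$, consider the vector obtained from $x$ by lowering the components in $S\setminus T$ by a small $\eta>0$. By minimality, it violates some equation.

A side with a maximizer in $T$ keeps its value, and any other finite side loses exactly $\eta$. So exactly one side of the violated equation has a maximizer in $T$. Add a maximizer of the other side to $T$. That equation cannot be violated at a later stage, and hence $|S|\le m+1$. By Theorem 3.1, the number of extremals with a given such support is bounded in terms of $m$. □

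### 4.5 An Example

The equation
$$\max(x_1,x_2+\tfrac12)=\max(x_3,x_4+\tfrac12)$$
has two pairs. Its real extremals and its integer extremals are, respectively, the columns of
$$\begin{pmatrix}0&\varepsilon&\frac12&\varepsilon\\ \varepsilon&0&\varepsilon&0\\ 0&\varepsilon&\varepsilon&\frac12\\ \varepsilon&0&0&\varepsilon\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&\varepsilon&0&\varepsilon&1&1\\ \varepsilon&0&0&0&0&\varepsilon\\ 0&\varepsilon&\varepsilon&0&1&1\\ \varepsilon&0&0&0&\varepsilon&0\end{pmatrix}.$$
In each of the last four columns, one variable forces a pair from the other fractional class to rise above it. A single equation can thus bring two variables into the support, which explains the exponent $2m+1$.

Let $4$ divide $n$, and replace each of the four variables by the maximum of $n/4$ new ones. There are now $n^2/8$ pairs. Each supports one extremal, and one more together with each of the $n/2$ variables of the other class. This gives
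$$\frac{n^2(n+2)}{16}\ \text{ integer extremals, whereas }\ U(n+2,n-1)=\frac{n(n+2)(n+4)}{24}.$$
For $n=12$ these numbers are $126$ and $112$, and their ratio tends to $3/2$. Since the equation consists of two inequalities, Theorem 3.1 is false for integer solutions.

This example is the worst case for one equation.

**Proposition 4.7** *If $n\ge16$ is divisible by $4$, then $G(1,n,n^2)=n^2(n+2)/16$.*

*Proof* By Proposition 4.2, it suffices to prove the upper bound for a single equation with coefficients $a_j,b_j$. Let $L$, $R$ and $Z$ be the sets of indices with $a_j>b_j$, $a_j<b_j$ and $a_j=b_j$, respectively. Put $c_j=\max(a_j,b_j)$ and divide $L\cup R$ into classes by the fractional part of $c_j$.

An extremal of type $i\in Z$ has support $\{i\}$. Now let $x$ have type $i\notin Z$, with $x_i=0$. The value $\max_j(c_j+x_j)$ is attained either by some $z\in Z$, or by some $j\in L$ and $l\in R$ of the same class. By minimality, the support of $x$ is one of the following:

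- $\{i,z\}$;
- $i$ and one index of the same class on the other side;
- $\{i,j,l\}$, where the class of $j,l$ differs from that of $i$.

In each case, the other terms take the least available value that is at least $c_i$. So the support determines $x$ up to a shift.

Each $z\in Z$ occurs in at most $n\le n(n+2)/16$ of these supports. A class of size $s$ has at most $s^2/4$ choices of $(j,l)$, and so accounts for at most
$$\frac{s^2}4(n+1-s)\le s\,\frac{n(n+2)}{16}$$
supports. Summing over $Z$ and the classes gives the result. □

## 5 Conclusions

We determined, up to a factor exponential in $\min(m,n)$, how many generators the integer solutions of a TSS may need when $m$ rows have up to $k$ pairs and all other rows are generic. The bounds do not depend on the magnitudes of the coefficients. For a fixed number of equations, integrality raises the exponent of $n$ to $2m+1$, against at most $m+1$ for real solutions. For many equations, the worst case obeys McMullen's bound up to a factor exponential in $n$.

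Our constants have not been optimized, and we have not shown that the factor in Corollary 4.1 must be exponential. The example only shows that no constant below $3/2$ can replace it. It remains open whether a polynomial factor suffices, and what the leading constant in Corollary 4.2 is for $m\ge2$.
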